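# Arbitrarily Tight Bounds on Optimal Allocation Scheduling Decisions in Polynomial Time for a Fixed Cost Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiresource allocation scheduling model of Huh, Liu, and Truong (2013), in which demands, capacities, and reneging may be arbitrarily correlated over time. Their limit policies bound the optimal decision from both sides, but the bounds can be as far apart as the feasible range allows. We construct bounds whose slack is at most the effect of changing the current period's waiting penalty by a fraction $\varepsilon$. They hold with high probability and are computed from a simulator of the future given any history. We assume that the waiting penalty is positive and that the overtime cost of one elective patient is at most $r$ times this penalty. For every fixed $r$, the effort is polynomial in $1/\varepsilon$, the horizon, and the remaining cost ratios, and it does not depend on the sizes of demands, capacities, or the waiting list. The exponent of $1/\varepsilon$ is $O(r\log r)$. Under the same assumptions, the bounds yield a policy whose expected cost is at most $1+\varepsilon$ times the optimum.

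*Key words:* allocation scheduling; limit policies; correlated demand; approximation scheme; multilevel simulation

## 1. Introduction

A facility that treats both elective and emergency patients must decide each day how many elective patients to admit. Admitting too many leads to overtime, and admitting too few lengthens the waiting list. When demands and resources are correlated over time, the best decision depends on the entire history, and dynamic programming becomes intractable.

Huh, Liu, and Truong (2013) addressed this difficulty with two limit policies. One serves as many elective patients as possible in all future periods, and the other serves none. Optimizing against them gives the lower and upper minimization policies, LM and UM. Their main result (Theorems 5 and 6 and Corollary 2) is that
$$q^{\mathrm{LM}}\le q^{\mathrm{OPT}}\le q^{\mathrm{UM}},$$
with the reverse ordering for the waiting lists. It does not control the distance between the bounds. In §6 we give a two-period instance in which they exclude no feasible decision.

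Three lines of research bear on whether this gap can be closed efficiently.

The first gives constant-factor guarantees. Levi et al. (2008) and Truong (2014) obtained a factor of 2 for inventory models with correlated demand. Wang and Truong (2018) gave a 2-competitive algorithm for scheduling with several priorities, cancellations, and overtime. Their algorithm needs no distributional information and competes with a clairvoyant benchmark. Such guarantees do not locate the optimal decision to a prescribed accuracy.

The second gives fully polynomial approximation schemes for convex dynamic programs with a scalar state (Halman et al. 2014). These schemes do not cover arbitrary dependence on the history.

The third allows arbitrary dependence and uses a simulator. Chen and Goldberg (2018) solved bounded optimal stopping problems to error $\varepsilon$ with $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ simulations, where $T$ is the horizon. Cetin et al. (2025) obtained error $\varepsilon T$ for online packing at a cost exponential in a power of $1/\varepsilon$. Zhang and Jaillet (2025) developed related methods for convex multistage programs that are efficient at a fixed per-period accuracy.

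Our contribution is to close the gap in polynomial time whenever the ratio of overtime cost to waiting cost is fixed. Our bounds contain every optimal decision. They are in turn contained between the optimal decisions for current waiting penalties of $1-\varepsilon$ and $1+\varepsilon$ times the true one. They also bound the optimal waiting list and give a $(1+\varepsilon)$-optimal policy. We keep the hard capacity constraints and require no discounting, smoothness, stability, or bounded demand. To our knowledge, no earlier method for this model has effort polynomial in both $T$ and $1/\varepsilon$.

Section 2 states the model, and §3 analyzes the marginal cost of a waiting patient. We develop the algorithm in §4 and derive the bounds in §5. Section 6 gives two examples, and §7 concludes. Proofs are in the appendix.

## 2. Model

There are $T$ periods and $n$ resources. At the start of period $t$ the manager observes an exogenous history $F_t$. It determines the elective demand $d_t\ge0$, the capacities $\mathbf u_t\in\mathbb R^n_+$, and the requirements $\mathbf A_{t1},\mathbf A_{t2}\in\mathbb R^n_+$ of one elective and one emergency patient. We write $\mathbf E_t$ and $\mathbf P_t$ for conditioning on $F_t$. Patient quantities are continuous, and a period proceeds as follows.

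(i) The new requests join the $w_{t-1}$ patients carried over, giving $B_t=w_{t-1}+d_t$.

(ii) The manager serves $q_t\in[0,\min\{B_t,c_t\}]$ of them, where $c_t=\sup\{q:\mathbf A_{t1}q\le\mathbf u_t\}$.

(iii) The emergency demand $e_t\ge0$ and the reneging fraction $\xi_t\in[0,1]$ are realized and recorded in $F_{t+1}$. The cost is
$$(b+c\xi_t)(B_t-q_t)+\mathbf p^\top(\mathbf A_{t2}e_t+\mathbf A_{t1}q_t-\mathbf u_t)^+,$$
and $w_t=(1-\xi_t)(B_t-q_t)$.

Costs are discounted by $\alpha\in[0,1]$, and each patient left at the end costs $v$. All cost parameters are nonnegative. Demands and overtime costs have finite means, both unconditionally and given each history. Policies are nonanticipatory.

This is the model of Huh et al. (2013). We add one assumption, which is in force throughout.

**Assumption 1.** *We have $b>0$, and there is a known $r\ge2$ such that $\mathbf p^\top\mathbf A_{t1}\le rb$ in every period and on every history.*

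Thus serving one more elective patient never costs more than $r$ periods of waiting. Put
$$\Lambda=T(b+c+v)/b .$$
In §§3–5 and the appendix, we choose the unit of money so that $b=1$.

We access the future only through a simulator. Given any history, it returns an independent continuation drawn from the correct conditional law. We call one such draw a *path*. Arithmetic operations and comparisons of real numbers have unit cost. All constants denoted by $C$, $C_0$, $C_1$, or $O(\cdot)$ are absolute.

## 3. Structure of the Optimal Policy

### 3.1. Marginal Formulation

Let $\rho_{t+1}=1-\xi_t$. Let $\beta_t=b+c\xi_t$ for $t<T$, and absorb the terminal cost by setting $\beta_T=b+c\xi_T+\alpha v(1-\xi_T)$. Up to a nonnegative constant, the optimal costs satisfy $V_{T+1}=0$ and
$$
\begin{aligned}
V_t(B)&=\min_{0\le q\le\min\{B,c_t\}}\{O_t(q)+U_t(B-q)\},\\
U_t(z)&=\mathbf E_t[\beta_tz+\alpha V_{t+1}(\rho_{t+1}z+d_{t+1})].
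\end{aligned}\tag{1}
$$
Here $O_t(q)$ is the conditional expected overtime cost, and dependence on $F_t$ is suppressed. These functions are convex and nondecreasing; for $V_t$ this is Lemma 3(c) of Huh et al. (2013).

Let $m_t$ and $\lambda_t$ be the right derivatives of $U_t$ and $V_t$. The marginal overtime cost is
$$
o_t(q)=\sum_{i=1}^n p_iA_{t1i}\,\mathbf P_t(A_{t2i}e_t+A_{t1i}q\ge u_{ti})\in[0,r],\qquad 0\le q<c_t. \tag{2}
$$
We set $o_t(q)=\infty$ for $q\ge c_t$. For nondecreasing functions $f$ and $g$, define
$$(f\star g)(B)=\sup_{0\le z\le B}\min\{f(z),g(B-z)\}.$$

**Lemma 1.** *We have*
$$m_t(z)=\mathbf E_t[\beta_t+\alpha\rho_{t+1}\lambda_{t+1}(\rho_{t+1}z+d_{t+1})],\qquad \lambda_t=m_t\star o_t .$$
*The supremum defining $m_t\star o_t$ is attained, and $1\le m_t\le\Lambda$.*

### 3.2. Thresholds from the Lower Limit Policy

Fix a period $t$ and suppose that $z$ patients are left unserved. For $j>t$, define
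$$y_t(z)=z,\qquad B_j(z)=\rho_jy_{j-1}(z)+d_j,\qquad y_j(z)=B_j(z)-c_j .$$
Until it first becomes negative, $y_j(z)$ is the waiting list under the lower limit policy, which always serves at full capacity. Let $\tau^0(z)$ be the first $j>t$ with $y_j(z)<0$, or $T+1$ if there is none. With $R_j=\alpha^{j-t}\rho_{t+1}\cdots\rho_j$ and $R_t=1$, put
$$m_t^0(z)=\mathbf E_t\sum_{j=t}^{\tau^0(z)-1}R_j\beta_j. \tag{3}$$
When $v=0$, this is the marginal waiting cost used by LM. Its error is bounded independently of the horizon.

**Lemma 2.** *We have $m^0_t\le m_t\le m_t^0+r$.*

Call $\theta\in[0,\infty]$ a *valid threshold* at $F_t$ if
$$m_t\le6r\ \text{ on }[0,\theta),\qquad m_t\ge3r\ \text{ on }[\theta,\infty).$$
Write $f^\theta$ for the function equal to $f$ on $[0,\theta)$ and to $\infty$ on $[\theta,\infty)$.

**Lemma 3.** (a) *Let $\theta$ be valid. If $B-c_t\ge\theta$, then $\lambda_t(B)=m_t(B-c_t)$. If $B-c_t<\theta$, then $\lambda_t(B)=(m_t^\theta\star o_t)(B)\le6r$.*

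(b) *Let $\hat m^0$ be the average of the sum in (3) over $N$ paths. Then $\inf\{z:\hat m^0(z)\ge4r\}$ is valid with probability at least $1-2e^{-N/\Lambda^2}$.*

### 3.3. The Stopped Limit Policy

Above a valid threshold, full service is optimal. We can therefore follow the lower limit policy through a congested stretch of any length and stop when a real choice arises.

Fix $F_t$ and a valid threshold $\theta_t$. A *run* consists of:

- a path starting from $F_t$;
- a valid threshold $\theta_j$ for each $j>t$, generated from $F_j$ and fresh randomness;
- the indicators $\chi_j=1\{\zeta<R_j\}$, where $\zeta$ is an independent uniform variable on $[0,1]$.

For now, all thresholds are assumed valid. Theorem 1 accounts for errors in estimating them.

Let $\tau(z)$ be the first $j>t$ with $y_j(z)<\theta_j$, or $T+1$ if there is none. This time is nondecreasing in $z$, so the sets $P_j=\{z:\tau(z)=j\}$ are intervals. Define
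$$W(z)=\sum_{j=t}^{\tau(z)-1}R_j\beta_j,\qquad X(z)=\chi_j\lambda_j(B_j(z))\quad\text{for }z\in P_j,\ j\le T,$$
and let $X=0$ on $P_{T+1}$. Call a period $j\le T$ *active* if $\chi_j=1$ and $P_j$ meets $[0,\theta_t)$. Write $\operatorname{osc}(f;I)=\sup_If-\inf_If$, with value zero if $I$ is empty.

**Proposition 1.** (a) *We have $m_t(z)=\mathbf E[W(z)+X(z)]$. Moreover, $W$ is nondecreasing, $1\le W\le\Lambda$, and $0\le X\le6r$.*

(b) *The expected number of active periods is at most $6r$.*

(c) *For every interval $I\subseteq[0,\infty)$,*
$$\mathbf E\sum_{j=t+1}^{T}\operatorname{osc}(X;P_j\cap I)\le\operatorname{osc}(m_t;I).$$

By part (a), below the threshold at most a fraction $1-1/(6r)$ of $m_t$ comes from $X$. Relative errors therefore contract even without discounting. Part (b) limits the number of recursive calls, and part (c) controls the sampling error.

## 4. Development of the Approximation Algorithm

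### 4.1. Propagation of Errors Through a Decision

Write $\|Y\|=(\mathbf EY^2)^{1/2}$. An *$\eta$-estimate* at $(F_t,\theta)$ is a random nondecreasing, right-continuous step function $\hat m:[0,\theta)\to[0,\infty)$ such that
$$\|\hat m(z)-m_t(z)\|\le\eta\,m_t(z)\qquad\text{for every }z<\theta .$$
This requirement is only pointwise. Because the estimate is monotone, it is enough to control an optimization over all decisions.

**Lemma 4.** *Let $\theta$ be valid, let $B-c_t<\theta$, and let $\hat m$ be an $\eta$-estimate. Put $\lambda=\lambda_t(B)$ and $\hat\lambda=(\hat m^\theta\star o_t)(B)$. Then*
$$\|(\hat\lambda-\lambda)^+\|\le\eta\lambda,\qquad\|(\lambda-\hat\lambda)^+\|\le\eta\lambda .$$

### 4.2. A Recursive Estimator

We define a procedure $\mathrm{EST}(\eta)$ at $(F_t,\theta_t)$. If $\eta\ge1$, it returns the zero function. Otherwise, set
$$\delta=\frac{\eta}{2000},\qquad \eta_\ell=2^\ell\Big(1+\frac1{12r}\Big)\eta,\qquad N_\ell=\lceil C_0r^516^\ell\rceil,$$
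where $C_0$ is sufficiently large. Let $L$ be the least $\ell\ge0$ with $\eta_\ell\ge1$.

On a given run, we build approximations $X_\ell$ of $X$ on $[0,\theta_t)$. Let $X_L=0$. For $\ell<L$, do the following in each active period $j$.

- Call $\mathrm{EST}(\eta_\ell)$ at $(F_j,\theta_j)$ to obtain $\hat m_j$.
- Form $\hat o_j$ by replacing the probabilities in (2) with frequencies over $\lceil(56r/\eta_\ell)^3\rceil$ fresh draws of $e_j$ given $F_j$.
- Set $X_\ell(z)=(\hat m_j^{\theta_j}\star\hat o_j)(B_j(z))$ for $z\in P_j\cap[0,\theta_t)$.

Elsewhere, $X_\ell=0$. The procedure has four steps.

1. Average $W$ over $\lceil(14\Lambda/\delta)^3\rceil$ independent runs.
2. For each $\ell<L$, average $X_\ell-X_{\ell+1}$ over $N_\ell$ new runs, building both terms on the same run.
3. Let $M$ be the sum of all these averages, and set $M^\uparrow(z)=\max\{0,\sup_{z'\le z}M(z')\}$.
4. Perform steps 1–3 seven times independently, and return the pointwise median of the seven functions $M^\uparrow$.

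Every recursive call multiplies the tolerance by at least $1+1/(12r)$, so the procedure terminates.

**Proposition 2.** *With valid thresholds, $\mathrm{EST}(\eta)$ returns an $\eta$-estimate. For $\eta<1$, the expected number of runs and emergency draws, including those in recursive calls, is at most $C\Lambda^3r^9\eta^{-g}$, where $g=O(r\log r)$.*

Estimating the thresholds by Lemma 3(b) gives an algorithm that uses only the simulator.

**Theorem 1.** *Suppose that Assumption 1 holds. Given a history $F_s$ and numbers $\varepsilon\in(0,1]$ and $\gamma\in(0,1)$, an algorithm draws at most*
$$\Lambda^7\,(r/\varepsilon)^{O(r\log r)}\log(2/\gamma) \tag{4}$$
*paths and returns a nondecreasing step function $\tilde m$ such that, with probability at least $1-\gamma$,*
$$\sup_{z\ge0}\big|\tilde m(z)-\min\{m_s(z),3r\}\big|\le\varepsilon/2. \tag{5}$$
*The number of arithmetic operations is polynomial in $n$ and the quantity (4).*

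### 4.3. Comparison to Existing Approaches

The lower limit policy is due to Huh et al. (2013), who follow it to the end of the horizon. We use it to identify periods in which full service is optimal, and we stop it when that conclusion is no longer available.

The telescoping sum in step 2 is multilevel Monte Carlo (Giles 2008). Syed and Wang (2023) and Şen et al. (2026) apply it to nested expectations of fixed depth. For Lipschitz nonlinearities and depth $T$, the latter obtain $O(\varepsilon^{-2}\log(1/\varepsilon)^{2T-2})$ scenarios. Our recursion on accuracy is closest to the multilevel fixed-point method of Beck et al. (2025) for discounted problems with finitely many actions.

Here the object passed between levels is an entire function of the list size. The recursion has depth of order $r\log(r/\varepsilon)$. Losing even a factor of $\log(1/\varepsilon)$ at each level through a union bound would therefore spoil the polynomial estimate. Lemma 4 and Proposition 1(c) avoid this loss. The proof also uses bracketing and peeling from empirical process theory (van der Vaart and Wellner 1996) and amplification by medians (Jerrum et al. 1986).

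## 5. Bounds on the Optimal Decision

Fix $F_s$ and a list size $B$. For a bounded nondecreasing function $f$, let $\mathcal Q(f)$ be the interval of minimizers of
$$O_s(q)+\int_0^{B-q}f(z)\,dz,\qquad 0\le q\le\min\{B,c_s\}. \tag{6}$$
The optimal decisions form the set $\mathcal Q(m_s)$. They become $\mathcal Q(m_s\pm\varepsilon)$ if the waiting penalty of period $s$ alone is changed to $(1\pm\varepsilon)b$. With $\tilde m$ from Theorem 1, define
$$q^-=\min\mathcal Q(\tilde m-\varepsilon/2),\qquad q^+=\max\mathcal Q(\tilde m+\varepsilon/2).$$
As with LM and UM, each bound requires a one-dimensional convex minimization involving the current period's overtime cost.

**Theorem 2.** *Suppose that Assumption 1 holds. With probability at least $1-\gamma$, simultaneously for every $B\ge0$ and every optimal decision $q^{\mathrm{OPT}}$,*
$$\min\mathcal Q(m_s-\varepsilon)\ \le\ q^-\ \le\ q^{\mathrm{OPT}}\ \le\ q^+\ \le\ \max\mathcal Q(m_s+\varepsilon). \tag{7}$$
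*If, in addition, $O_s$ is $\mu$-strongly convex on the feasible range, then $q^+-q^-\le2\varepsilon b/\mu$ on the same event.*

For example, suppose that there is one resource with positive requirements, and that $e_s$ has conditional density at least $\phi>0$ on $[0,u_s/A_{s2}]$. Then we may take $\mu=p\phi A_{s1}^2/A_{s2}$. Without curvature the optimal decisions can themselves fill an interval, which is why (7) measures slack through the penalty.

The bounds carry over to the waiting list.

**Corollary 1.** *Let $w^-_t$ and $w_t^+$ be the lists of the policies that use $q^-$ and $q^+$, respectively, in every period, with fresh simulations. Start them and an optimal policy from the same list. Under Assumption 1, with probability at least $1-T\gamma$,*
$$w_t^+\le w_t^{\mathrm{OPT}}\le w_t^-\qquad\text{for all }t.$$

They also give a relative cost guarantee, which includes the periods in which the estimation fails. Let $q^0$ be the smallest minimizer of $O_s(q)+b(B-q)$ on the feasible range.

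**Corollary 2.** *Suppose that Assumption 1 holds, and let $\varepsilon\le1/4$ and $\gamma=\varepsilon/(r+\Lambda)$. In each period, compute fresh bounds, select any $q\in[q^-,q^+]$, and serve $\max\{q,q^0\}$ patients. The expected total cost is at most $1+4\varepsilon$ times that of an optimal nonanticipatory policy.*

For fixed $r$, $c/b$, and $v/b$, this is a fully polynomial randomized approximation scheme.

## 6. Two Examples

Both examples have one resource, unit requirements, no reneging, $\alpha=1$, $c=v=0$, and no elective demand after period 1.

**The earlier bounds can exclude nothing.** Let $T=2$, $b=2$, $p=3$, $B_1=2$, $u_1=u_2=2$, $e_1=2$, and $e_2=1$. Serving $q\in[0,2]$ patients and continuing optimally costs $4+q+2(1-q)^+$, so $q^{\mathrm{OPT}}=1$. Up to constants, LM minimizes $3q+2(2-q)$ and UM minimizes $3q+4(2-q)$. Thus $q^{\mathrm{LM}}=0$ and $q^{\mathrm{UM}}=2$. For any $\varepsilon<1/2$, (7) gives $q^-=q^+=1$.

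**Polynomial dependence on $T$ and $1/\varepsilon$ is necessary, even for $r=2$.** Let $T\ge3$, $\varepsilon\le1/4$, $b=1$, $p=2$, and $B_1=u_1=e_1=1$, with no later emergencies. With probability $\pi$, all later capacities are 0. Otherwise, they are all 1. Serving the patient now costs 2, and postponing costs $1+\pi(T-1)$.

Take $\pi_\pm=(1\pm2\varepsilon)/(T-1)$. Then (7) forces $q^-=1$ under $\pi_+$ and $q^-=0$ under $\pi_-$. Each path contributes Kullback–Leibler divergence at most
$$\frac{(\pi_+-\pi_-)^2}{\pi_-(1-\pi_-)}\le\frac{64\varepsilon^2}{T-1}.$$
By Pinsker's inequality, success with probability $2/3$ on both instances requires total divergence at least $2/9$. Any algorithm with this guarantee therefore needs at least $(T-1)/(288\varepsilon^2)$ paths in the worst case.

## 7. Conclusion

For a fixed ratio of overtime cost to waiting cost, the optimal allocation decision can be bounded as tightly as desired, in the sense of (7), in polynomial time. Apart from the current period's overtime cost, the method needs only conditional simulation, and it allows arbitrary correlation and unbounded demand.

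The result is theoretical. The constants are large, and the exponent grows with $r$, so the algorithm is not polynomial when $r$ is part of the input. We leave open whether the exponent can be made independent of $r$, and whether the method extends to several classes of elective patients.

## Appendix. Proofs

### Proof of Lemma 1

The formula for $m_t$ follows by passing monotone difference quotients through the expectation in (1).

For $\lambda_t$, let $q^*$ be optimal at $B$. Put $z^*=B-q^*$ and $a=\min\{m_t(z^*),o_t(q^*)\}$. Optimality and monotonicity give $m_t(z)\le a$ for $z<z^*$ and $o_t(q)\le a$ for $q<q^*$. Hence $(m_t\star o_t)(B)=a$, attained at $z^*$.

The same inequalities show that $a$ is a subgradient of $U_t$ at $z^*$ on $[0,\infty)$, and of $O_t$ at $q^*$ on $[0,c_t]$. It is therefore a subgradient of $V_t$ at $B$, so $\lambda_t(B)\ge a$. Assigning a small additional amount to whichever option has marginal cost $a$ gives $\lambda_t(B)\le a$.

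Finally, $0\le\lambda_t(B)\le m_t(B)$ and $1\le\beta_t\le\Lambda/T$. Backward induction gives $1\le m_t\le\Lambda$. ∎

### Proof of Lemma 2

Let $y=B-c_t$. In the formula $\lambda_t=m_t\star o_t$, points $z\le y$ contribute $m_t(z)$, and points $z>y$ contribute at most $r$. Thus
$$1\{y\ge0\}\,m_t(y)\le\lambda_t(B)\le\max\big\{r,\ 1\{y\ge0\}\,m_t(y)\big\}. \tag{8}$$
We have $m_T^0=m_T$, and for $t<T$,
$$m_t^0(z)=\mathbf E_t\big[\beta_t+\alpha\rho_{t+1}1\{y_{t+1}(z)\ge0\}\,m^0_{t+1}(y_{t+1}(z))\big].$$
Both inequalities now follow by backward induction from Lemma 1, (8), and $\alpha\rho_{t+1}\le1$. ∎

### Proof of Lemma 3

(a) The first identity and the bound $6r$ follow from (8). If $B-c_t<\theta\le z\le B$, then $B-z<c_t$, so $o_t(B-z)\le r\le m_t(z)$. Replacing $m_t(z)$ by $\infty$ does not change the minimum.

(b) The function $\hat m^0$ is nondecreasing and right-continuous. By Lemma 2, the threshold can be invalid only in one of two ways:

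- some $z$ has $m^0_t(z)<3r$ and $\hat m^0(z)\ge4r$; or
- some $z$ has $m_t^0(z)>5r$ and $\hat m^0(z)<4r$.

For each fixed $z$, Hoeffding's inequality bounds the probability by $e^{-2Nr^2/\Lambda^2}$. Within each family the events are nested in $z$, so the same bound holds for their union. ∎

### Proof of Proposition 1

(a) Start from the formula for $m_t(z)$ in Lemma 1. On $\{\tau(z)>j\}$, Lemma 3(a) gives $\lambda_j(B_j(z))=m_j(y_j(z))$, which we expand again by Lemma 1. The randomness used for thresholds up to period $j$ does not alter the law of the future given $F_j$. Iterating gives
$$m_t(z)=\mathbf E\Big[W(z)+\sum_{j=t+1}^T1\{z\in P_j\}R_j\lambda_j(B_j(z))\Big].$$
Given the path and the thresholds, $\chi_j$ has mean $R_j$, which proves the identity. The stated properties of $W$ are immediate, and $X\le6r$ by Lemma 3(a).

(b) For $z<\theta_t$, since $R_j\le R_{j-1}$ and $\beta_j\ge1$,
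$$\mathbf E\sum_{j=t+1}^{\min\{\tau(z),T\}}\chi_j\le\mathbf EW(z)\le m_t(z)\le6r .$$
Let $z\uparrow\theta_t$. The sum increases and eventually counts every active period.

(c) Replace $\chi_j$ by its conditional mean $R_j$, and use backward induction on $t$. The case $t=T$ is trivial. For bounded nondecreasing random functions, oscillation over a fixed interval commutes with expectation. With $f(z)=\lambda_{t+1}(B_{t+1}(z))$, Lemma 1 therefore gives
$$
\begin{aligned}
\operatorname{osc}(m_t;I)&=\mathbf E[R_{t+1}\operatorname{osc}(f;I)]\\
&\ge\mathbf E\big[R_{t+1}\{\operatorname{osc}(f;I\cap P_{t+1})+\operatorname{osc}(f;I\setminus P_{t+1})\}\big].
\end{aligned}
$$
The inequality holds because $f$ is monotone and the two sets are disjoint intervals. The first term is the term $j=t+1$ of the required sum. On $I\setminus P_{t+1}$, we have $f(z)=m_{t+1}(y_{t+1}(z))$. The induction hypothesis, applied to the interval $y_{t+1}(I\setminus P_{t+1})$, bounds the remaining terms. ∎

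### Proof of Lemma 4

Let $J=\{z<\theta:m_t(z)\le\lambda\}$. By Lemma 3(a), every $z\in[0,B]\setminus J$ satisfies $o_t(B-z)\le\lambda$. Hence
$$(\hat\lambda-\lambda)^+\le\sup_{z\in J}(\hat m(z)-\lambda)^+,$$
where an empty supremum is zero. Each term on the right has norm at most $\eta m_t(z)\le\eta\lambda$. The terms increase with $z$, so monotone convergence gives the first bound.

For the second, Lemma 1 supplies $z^*$ with $m_t(z^*)\ge\lambda$ and $o_t(B-z^*)\ge\lambda$. If $z^*\ge\theta$, then $\hat\lambda\ge\lambda$. Otherwise, since $\hat m\ge0$,
$$(\lambda-\hat\lambda)^+\le(\lambda-\hat m(z^*))^+\le\frac{\lambda}{m_t(z^*)}\big(m_t(z^*)-\hat m(z^*)\big)^+ .$$
Taking norms completes the proof. ∎

### Two Maximal Inequalities

Let $\operatorname{TV}(f;I)$ denote the total variation of $f$ on an interval $I\subseteq[0,\infty)$.

**Lemma 5.** (a) *Let $f$ be bounded and nondecreasing on $I$, and let $\hat f$ be random and nondecreasing. Suppose that $(\hat f(z)-f(z))^+$ and $(f(z)-\hat f(z))^+$ have norm at most $\sigma>0$ for every $z\in I$. Then*
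$$\mathbf E\sup_I(\hat f-f)^2\le6\sigma\big(\sigma+\operatorname{osc}(f;I)\big).$$

(b) *Let $\Delta$ be a random right-continuous function with $\mathbf E\sup_I\Delta^2\le\Phi$ and $\mathbf E\operatorname{TV}(\Delta;I)\le D$, where $0<\Phi\le D^2$. The average $\bar\Delta$ of $N$ independent copies satisfies*
$$\big\|\sup_I|\bar\Delta-\mathbf E\Delta|\big\|\le7(\Phi D/N)^{1/3}.$$

*Proof.* (a) Partition $I$ into $k\le1+\operatorname{osc}(f;I)/\sigma$ intervals, on each of which $f$ varies by at most $\sigma$. On such an interval $J$,
$$\hat f-f\le\sigma+(\sup_J\hat f-\sup_Jf)^+,\qquad f-\hat f\le\sigma+(\inf_Jf-\inf_J\hat f)^+ .$$
Both functions are monotone. Fatou's lemma, applied along points tending to the relevant end of $J$, shows that each positive part has second moment at most $\sigma^2$. Bounding a maximum of squares by their sum gives $\mathbf E\sup_I(\hat f-f)^2\le2\sigma^2+4k\sigma^2\le6k\sigma^2$.

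(b) The function $z\mapsto\mathbf E\operatorname{TV}(\Delta;I\cap[0,z])$ is nondecreasing with values in $[0,D]$. For an integer $k\ge1$, partition $I$ into at most $k$ intervals on which it varies by at most $D/k$.

For each such interval $J$, choose $z_J\in J$ and put $Y_J=\operatorname{osc}(\Delta;J)$. Then $\mathbf EY_J\le D/k$ and $\mathbf EY_J^2\le4\Phi$. Writing $\bar Y_J$ for the sample average, we have
$$\sup_J|\bar\Delta-\mathbf E\Delta|\le|\bar\Delta(z_J)-\mathbf E\Delta(z_J)|+|\bar Y_J-\mathbf EY_J|+2D/k .$$
The norm of the maximum over $J$ is therefore at most $3\sqrt{k\Phi/N}+2D/k$. Take $k=\lceil k_0\rceil$, where $k_0=(ND^2/\Phi)^{1/3}\ge1$. Since $k_0\le k\le2k_0$, the bound is at most $(3\sqrt2+2)(\Phi D/N)^{1/3}$. ∎

### Proof of Proposition 2

The zero function is an $\eta$-estimate for $\eta\ge1$. Let $\eta<1$, and assume inductively that the recursive calls are correct. Write $m=m_t$, and restrict all functions to $[0,\theta_t)$.

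*Step 1: Bias.* Lemma 5(b), with $D=r$ and $\Phi=r^2$, gives
$$\big\|\sup_{q<c_j}|\hat o_j(q)-o_j(q)|\big\|\le\eta_\ell/8.$$
Replacing $o_j$ by $\hat o_j$ changes the value of $\star$ by at most this supremum. By Lemma 4, conditionally on the run,
$$\|(X_\ell(z)-X(z))^+\|,\ \ \|(X(z)-X_\ell(z))^+\|\ \le\ \eta_\ell\big(X(z)+\tfrac18\big). \tag{9}$$
This also holds for $\ell=L$, because $X_L=0$ and $\eta_L\ge1$.

The sum telescopes in expectation, so $\mathbf EM=\mathbf EW+\mathbf EX_0$. Proposition 1(a) gives $\mathbf EX\le m-1$. Since $m\le6r$,
$$|\mathbf EM(z)-m(z)|\le\eta_0\big(m(z)-\tfrac78\big)\le\eta\big(m(z)-\tfrac38\big). \tag{10}$$

*Step 2: Local sampling error.* Put $S=M-\mathbf EM$. We claim that, for every $a\ge\delta$ and every interval $I$ with $\operatorname{osc}(m;I)\le a$,
$$\big\|\sup_I|S|\big\|\le\delta^{1/3}a^{2/3}. \tag{11}$$

Let $\Delta_\ell=X_\ell-X$ and $\sigma_\ell=7r\eta_\ell$, which bounds the right side of (9). For each active $j$ such that $P_j$ meets $I$, let
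$$\omega_j=\operatorname{osc}(X;P_j\cap I),\qquad h_j=\sup_{P_j\cap I}|\Delta_\ell|.$$
Both $X$ and $X_\ell$ are nondecreasing on $P_j\cap I$. Conditionally on the run, Lemma 5(a) gives
$$\mathbf Eh_j^2\le6\sigma_\ell(\sigma_\ell+\omega_j),\qquad \mathbf Eh_j\le3(\sigma_\ell+\omega_j).$$

On the rest of $I$, $\Delta_\ell$ vanishes. Its variation within $P_j\cap I$ is at most $2\omega_j+2h_j$, and entering and leaving that interval adds at most $2h_j$. With $K_\ell=6r\sigma_\ell+a$, Proposition 1(b) and (c) yield
$$\mathbf E\sup_I\Delta_\ell^2\le6\sigma_\ell K_\ell,\qquad \mathbf E\operatorname{TV}(\Delta_\ell;I)\le14K_\ell .$$

Since $\eta=2000\delta$ and $a\ge\delta$, we have $\sigma_\ell K_\ell^2\le Cr^58^\ell\delta a^2$. Apply Lemma 5(b) to each term of $X_\ell-X_{\ell+1}=\Delta_\ell-\Delta_{\ell+1}$. The contribution of level $\ell$ to the left side of (11) is
$$O\big(C_0^{-1/3}\,2^{-\ell/3}\,\delta^{1/3}a^{2/3}\big).$$
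For a sufficiently large $C_0$, these contributions sum to at most $\frac12\delta^{1/3}a^{2/3}$. By Lemma 5(b) with $D=\Lambda$ and $\Phi=\Lambda^2$, the average of $W$ contributes at most $\delta/2$. This proves (11).

*Step 3: The running maximum.* Fix $z_0$, and define
$$Z=\sup_{z\le z_0}\big\{|S(z)|-(m(z_0)-m(z))\big\}\ \ge\ |S(z_0)| .$$
Use (10) at every $z\le z_0$ for an upper bound, and at $z_0$ for a lower bound. This gives
$$|M^\uparrow(z_0)-m(z_0)|\le\eta\big(m(z_0)-\tfrac38\big)+Z. \tag{12}$$

Suppose that $Z>x\ge\delta$. Then some $z\le z_0$ has $|S(z)|>x+m(z_0)-m(z)$. Choose $i\ge0$ so that the right side lies in $[2^ix,2^{i+1}x)$. It follows that $|S|$ exceeds $2^ix$ somewhere on the interval
$$I_i=\{z\le z_0:m(z_0)-m(z)\le2^{i+1}x\}.$$
By (11) and Markov's inequality,
$$\mathbf P(Z>x)\le\sum_{i\ge0}\frac{\delta^{2/3}(2^{i+1}x)^{4/3}}{(2^ix)^2}\le7(\delta/x)^{2/3}.$$

*Step 4: The median.* Let $Z^*$ be the median of the seven independent copies of $Z$. For $x\ge\delta$,
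$$\mathbf P(Z^*>x)\le\binom74\,7^4\,(\delta/x)^{8/3}.$$
Integration gives $\mathbf E(Z^*)^2\le(1+3\cdot35\cdot7^4)\delta^2$, so $\|Z^*\|\le503\delta<3\eta/8$. The output satisfies (12) with $Z^*$ in place of $Z$, so its error at $z_0$ has norm at most $\eta m(z_0)$. A median of nonnegative nondecreasing functions is nonnegative and nondecreasing. The output is therefore an $\eta$-estimate.

*Step 5: Effort.* Let $\mathcal C(\eta)$ be the supremum, over histories and valid thresholds, of the expected number of runs and emergency draws. It is zero for $\eta\ge1$. Each construction of $X_\ell$ makes at most $6r$ recursive calls in expectation, and $2^\ell<1/\eta$ for $\ell<L$. Hence
$$\mathcal C(\eta)\le C_1\Lambda^3r^9\eta^{-4}+C_1r^6\sum_{\ell\ge0}16^\ell\,\mathcal C(\eta_\ell).$$
Choose $g\ge5$ with $(1+1/(12r))^g\ge4C_1r^6$ and $g=O(r\log r)$. Then
$$C_1r^6\sum_{\ell\ge0}16^\ell\eta_\ell^{-g}\le\tfrac12\eta^{-g}.$$
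Induction gives $\mathcal C(\eta)\le2C_1\Lambda^3r^9\eta^{-g}$. ∎

### Proof of Theorem 1

First suppose that all thresholds are valid. Call $\mathrm{EST}(\eta)$ at $(F_s,\theta_s)$ with $\eta=\varepsilon^2/(20000r^2)$. Lemma 5(a), with $\sigma=6r\eta$, gives
$$\mathbf E\sup_{z<\theta_s}(\hat m(z)-m_s(z))^2\le432r^2\eta<0.1\,(\varepsilon/2)^2 .$$
Thus $\min\{\hat m^{\theta_s},3r\}$ satisfies (5) with probability at least $0.9$.

Let $\mathcal C$ be the bound of Proposition 2 for this $\eta$. The actual algorithm aborts and returns zero if it would exceed $10\mathcal C$ runs and emergency draws. It therefore needs at most $1+10T\mathcal C$ thresholds. It computes each by Lemma 3(b) from
$$\big\lceil\Lambda^2\ln\big(20(1+10T\mathcal C)\big)\big\rceil$$
fresh paths. The probability that any of them is invalid is at most $0.1$.

Couple this algorithm with an ideal one that never aborts and replaces each invalid threshold at a history $F_j$ by the valid threshold $\inf\{z:m_j(z)\ge3r\}$. Proposition 2 applies to the ideal algorithm. By Markov's inequality, its count exceeds $10\mathcal C$ with probability at most $0.1$. The two algorithms thus agree with probability at least $0.8$, and the actual output satisfies (5) with probability at least $0.7$.

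Let $\tilde m$ be the pointwise median of an odd number $O(\log(2/\gamma))$ of independent repetitions. It satisfies (5) whenever a majority of them do, which has probability at least $1-\gamma$. Each repetition draws $O(T\Lambda^2\mathcal C\log(T\mathcal C))$ paths. Since $T\le\Lambda$, this gives (4).

All functions computed are right-continuous step functions. For nondecreasing functions of this kind,
$$\min\{B:(f\star g)(B)\ge a\}=\min\{z:f(z)\ge a\}+\min\{q:g(q)\ge a\},$$
where the minimum of an empty set is $\infty$. Hence $\star$ is computed by merging two lists of steps. The other operations add no breakpoints except the thresholds and the endpoints of the $P_j$. Each recursive output is used only once, so every function has at most $O(T+n)$ steps per path drawn. The arithmetic is therefore polynomial, as claimed. ∎

### Proof of Theorem 2

If $f\le g$, the objective (6) for $g$ minus that for $f$ is nonincreasing in $q$. Consequently, both $\min\mathcal Q(f)$ and $\max\mathcal Q(f)$ are nondecreasing in $f$.

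Let $\bar m=\min\{m_s,3r\}$ and $|x|\le1$. The functions $m_s+x$ and $\bar m+x$ differ only on an upper interval of list sizes, where both exceed $r$. On the corresponding initial interval of decisions, both objectives strictly decrease. On the remaining decisions, they differ by a constant. Hence $\mathcal Q(m_s+x)=\mathcal Q(\bar m+x)$.

On the event (5), which does not involve $B$,
$$\bar m-\varepsilon\le\tilde m-\varepsilon/2\le\bar m\le\tilde m+\varepsilon/2\le\bar m+\varepsilon .$$
These facts give (7). Finally, the two outer objectives in (7) differ by a linear function of slope $2\varepsilon$ in absolute value. If they are $\mu$-strongly convex, their minimizers differ by at most $2\varepsilon/\mu$. ∎

### Proof of Corollary 1

The event (5) holds in all periods with probability at least $1-T\gamma$. Both policies can use the same estimate in each period, since it does not depend on $B$.

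Let $q_t^{\min}(B)$ and $q_t^{\max}(B)$ be the extreme optimal decisions. Theorem 2 of Huh et al. (2013) states that each increases by at most $\Delta$ when $B$ increases by $\Delta$. Equivalently, $B-q_t^{\min}(B)$ and $B-q_t^{\max}(B)$ are nondecreasing. If $B_t^-\ge B_t^{\mathrm{OPT}}$, then (7) gives
$$B_t^--q_t^-\ge B_t^--q_t^{\min}(B_t^-)\ge B_t^{\mathrm{OPT}}-q_t^{\min}(B_t^{\mathrm{OPT}})\ge B_t^{\mathrm{OPT}}-q_t^{\mathrm{OPT}}.$$
Reneging and new demand preserve this order, so induction gives $w_t^-\ge w_t^{\mathrm{OPT}}$. The same argument with $q_t^{\max}$ gives $w_t^+\le w_t^{\mathrm{OPT}}$. ∎

### Proof of Corollary 2

Condition on the state in period $t$. Let $G_t(q)=O_t(q)+U_t(B_t-q)$, let $q^*$ minimize it, and put $D_t=B_t-q^0$. Since $m_t\ge1$, we have $q^*\ge q^0$. Both $q^*$ and the implemented decision $q_t$ lie in $[q^0,B_t]$, so $|q_t-q^*|\le D_t$.

On the event (5), $q_t$ lies between the outer bounds in (7). The convex function $G_t(q)-\varepsilon q$ is nonincreasing up to the upper outer bound, and $G_t(q)+\varepsilon q$ is nondecreasing from the lower one. Thus $G_t(q_t)-G_t(q^*)\le\varepsilon D_t$. Off that event, the difference is at most $(r+\Lambda)D_t$, because $G_t$ is $(r+\Lambda)$-Lipschitz. Its conditional expectation is therefore at most $2\varepsilon D_t$.

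By the definition of $q^0$, the expected cost of period $t$ given the decision is at least
$$O_t(q_t)+B_t-q_t\ge O_t(q^0)+B_t-q^0\ge D_t .$$
Let $J$ and $J^*$ be the expected costs of our policy and an optimal policy. Telescoping (1) gives
$$J-J^*=\mathbf E\sum_{t=1}^T\alpha^{t-1}\big[G_t(q_t)-V_t(B_t)\big]\le2\varepsilon\,\mathbf E\sum_{t=1}^T\alpha^{t-1}D_t\le2\varepsilon J .$$
Hence $J\le J^*/(1-2\varepsilon)\le(1+4\varepsilon)J^*$. Restoring the nonnegative constant omitted from (1) preserves this inequality. ∎
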